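\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf The Price of Imbalance and Covariate Shift for Empirical Bayes Predictive Densities in Crossed Mixed Models with Bounded Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study empirical Bayes predictive densities in Gaussian, logistic and Poisson mixed models with crossed factors. Covariates, fixed effects and $s$-dimensional random effects have known bounds, and the random-effects laws are otherwise arbitrary. Of $N$ past observations, only $m$ need follow the future covariate distribution, and no level occurs in more than $W$ of them in expectation. Regret is measured in Kullback--Leibler loss against the full Bayes oracle.

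Suppose that there are at least three factors, or two factors with $s\ge2$, and that $m$ and $W$ exceed a power of $\log N$. We prove that the minimax regret, in the worst case over designs, is
\[
\min\Big\{1,\ \frac{\min\{W^{s/2},\,N^{s/(s+2)}\}}{\sqrt m}\Big\}
\]
up to logarithmic factors. A Dirichlet process predictive density attains the upper bound without tuning, for any number of factors. With scalar effects and unrestricted imbalance, the rate is $N^{-1/6}$ when there is no shift. Under shift, the regret then vanishes uniformly if $m$ exceeds $N^{2/3}$ by a sufficiently large logarithmic factor, and no method achieves this if $m$ falls short by such a factor. The upper bound rests on a leave-one-out inequality that needs no decay of correlations. The lower bound places the posterior at a phase transition.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a crossed mixed model, each response is attached to one level of each of several factors, such as a customer, a product and a day. Large data sets of this kind are very imbalanced \citep{GO20}: most levels occur a few times and some occur very often. The combinations of levels and covariates for which predictions are wanted may also be rare in the past data. We ask whether one can still predict as well as a Bayesian who knows the random-effects laws, which is the empirical Bayes (EB) goal of \citet{Robbins56}.

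\citet{SMY26} study EB predictive densities under imbalance and covariate shift in a Gaussian model with one factor. When a fraction $n^{-q}$ of $n$ units is replicated, they match the best prior in a class of parametric complexity, at a rate whose polynomial part is $n^{-(1-q)/2}$. They give no lower bound, and they list dependent designs, generalized linear mixed models and other losses as open directions. Their argument uses independence across units. With crossed factors this independence is lost, and the oracle prediction at one cell can depend on the whole data set.

This paper determines how scarcity and imbalance together limit EB prediction in the crossed setting, for bounded effects and in the worst case over designs.

\subsection{Predictive Set-up: Crossed Models with Covariate Shift}
There are $r$ factors. Level $i$ of factor $c$ has a random effect $\gamma_{c,i}\in\mathbb R^s$ with unknown law $g_c$, and all effects are independent. A \emph{row} $z=(x,(i_c,u_c)_{c\le r})$ lists a covariate $x\in\mathbb R^d$ and, for each factor, a level $i_c$ and a covariate $u_c\in\mathbb R^s$. Given the rows and effects, the responses are independent, with
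\begin{equation}\label{eq:model}
Y\sim f(\cdot\mid\theta,\sigma),\qquad \theta=x'\beta+\sum_{c=1}^r u_c'\gamma_{c,i_c}.
\end{equation}
The row \emph{involves} $\gamma_{c,i}$ if $i_c=i$ and $u_c\neq0$. The \emph{cluster size} of an effect is the number of rows that involve it.

We observe $N$ rows and their responses. Of these rows, $N-m$ are fixed and arbitrary. The other $m$ are drawn independently from a target law $Q$. The future row $\tilde z$ is a further draw from $Q$. The case $m=N$ has no covariate shift, and a small ratio $m/N$ means that data resembling the future are scarce. A \emph{design} consists of the fixed rows and $Q$.

\subsection{Empirical Bayes Predictive Density Estimation}
Write $\lambda=(\beta,\sigma,g_1,\dots,g_r)$. Let $p_\lambda$ be the density of the responses given the rows, with the effects integrated out. Among all predictive densities, the Kullback--Leibler (KL) risk is minimized by the oracle $p_\lambda(\cdot\mid\tilde z,\mathrm{data})$. The excess risk of an estimator $\hat p$ is its regret,
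\[
\Reg(\lambda,\hat p)=\ex_\lambda\,\KL\big(p_\lambda(\cdot\mid\tilde z,\mathrm{data})\,\big\|\,\hat p(\cdot\mid\tilde z,\mathrm{data})\big).
\]
The expectation is over rows, effects and responses. Our object of study is
\[
\R(N,m,W)=\sup_{\rm design}\ \inf_{\hat p}\ \sup_\lambda\ \Reg(\lambda,\hat p),
\]
where the designs have expected cluster sizes at most $W$. The estimator may be tailored to the design. The choice $W=N$ leaves imbalance unrestricted. Put
\begin{equation}\label{eq:rate}
K=\min\{W^{s/2},\,N^{s/(s+2)}\},\qquad \delta_N=\min\{1,\,K/\sqrt m\}.
\end{equation}

\subsection{Our Contributions}
All results assume the response families and bounds in A1--A3 below.

(a) One predictive density has regret at most $\delta_N$, up to logarithms, on every design (Theorem~\ref{thm:upper}). Nonparametric EB regret is well understood for point estimation in sequence models \citep{JZ09,PW21,CW26,IK26}. For two-way layouts, \citet{BMW18} and \citet{CHS25} match the best rule in a class of linear shrinkage rules, under conditions on the design. In Gaussian regression, \citet{MSS23} and \citet{FGSW23} estimate the prior consistently, and the former approximate the oracle posterior under mean-field conditions. We need no connectivity, spectral or mean-field condition, and $\lambda$ need not be identifiable.

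(b) The rate $\delta_N$ is sharp up to logarithms when $r\ge3$, or $r=2$ and $s\ge2$, provided $m$ and $W$ exceed a power of $\log N$ (Theorem~\ref{thm:lower}). It is the same for each response family, and for each loss between squared total variation and KL. For these models, the exponent $(1-q)/2$ of \citet{SMY26} is optimal when $m=N^{1-q}$ and clusters are small. Imbalance multiplies the regret by $K$.

(c) For the same models we locate the point where EB prediction fails. If $m$ is below both $K^2$ and $N$ by a logarithmic factor, then on some design every method has worst-case regret bounded away from zero. This can happen although $m$ grows polynomially in $N$.

(d) The upper bound comes from an inequality between leave-one-out regret and the joint log-likelihood ratio (Theorem~\ref{thm:loo}). The usual reduction of prediction to compression averages over sample sizes \citep{YB99}, or pays for the memory of a stationary process \citep{HJW24}. Our inequality holds at a single sample size and for arbitrarily dependent linear predictors.

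\subsection{Organization of the paper}
Section~\ref{sec:method} gives the estimator and the leave-one-out inequality. Section~\ref{sec:theory} states the minimax results, and Section~\ref{sec:cases} works out several regimes. Section~\ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Proposed EB Predictive Density Estimator}\label{sec:method}
We make three assumptions.

\noindent\textbf{A1.} Either $f(\cdot\mid\theta,\sigma)$ is the $N(\theta,\sigma^2)$ density, with $\sigma$ in a known compact subinterval of $(0,\infty)$, or $f(y\mid\theta)=e^{\theta y-\psi(\theta)}$ is a nondegenerate natural exponential family with $\psi$ finite on $\mathbb R$. In the second case $\sigma$ is absent.

\noindent\textbf{A2.} All coordinates of $x$, $u_c$, $\beta$ and $\gamma_{c,i}$ lie in $[-1,1]$. The numbers $r,s,d$ are fixed.

\noindent\textbf{A3.} The rows are independent of the effects. Each effect has expected cluster size at most $W$ among the $N$ past rows.

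Assumption A1 covers the linear, logistic and Poisson mixed models. Other known bounds reduce to A2 by rescaling $\theta$ and $Y$. Constants $c,C>0$ depend only on the family in A1 and on $r,s,d$, and may change from line to line. Under A2 we have $|\theta|\le B:=d+rs$.

Let $\Pi$ be the prior under which $\beta$ and $\sigma$ are uniform on their ranges, and each $g_c$ is a Dirichlet process whose base measure is the uniform probability on $[-1,1]^s$. All components are independent. With $p_\Pi=\int p_\lambda\,d\Pi(\lambda)$, the estimator is
\[
\hat p_\Pi=p_\Pi(\cdot\mid\tilde z,\mathrm{data}).
\]
Such priors have long been used in mixed models \citep{KI98}; what is new here is the guarantee. The estimator does not use $m$, $W$ or $Q$, and it need not know which rows came from $Q$.

Its analysis starts from the fact that every response has some chance of being pure noise. By Lemma~\ref{lem:family} in the Appendix, there are $\epsilon>0$ and a probability density $f_*$ with
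\begin{equation}\label{eq:doeblin}
f(y\mid\theta,\sigma)\ge\epsilon f_*(y)\qquad\text{for all } y,\ \sigma \text{ and } |\theta|\le B .
\end{equation}

\begin{theorem}\label{thm:loo}
Let $p$ and $\bar p$ be any two mixtures of the densities $\prod_{l\le N}f(y_l\mid\theta_l,\sigma)$ over $(\theta_1,\dots,\theta_N)\in[-B,B]^N$ and $\sigma$. Put $\ell=\log(p/\bar p)$. Under A1, for every $S\subset\{1,\dots,N\}$,
\[
\sum_{l\in S}\ex_p\,\KL\big(p(\cdot\mid Y_{-l})\,\|\,\bar p(\cdot\mid Y_{-l})\big)
\le\frac{\sqrt{|S|}}{\epsilon}\Big\{\tfrac12(\ex_p\ell^2)^{1/2}+(\tfrac12\ex_p\ell)^{1/2}\Big\},
\]
where $Y_{-l}$ denotes all responses except the $l$th.
\end{theorem}

The left side is a form of the erasure divergence of \citet{VW08}. The factor $\sqrt{|S|}$ arises as in the classical bound on the total influence of a monotone Boolean function \citep{OD14}.

\section{Theory}\label{sec:theory}
The upper bound holds for all $r\ge1$ and $s\ge1$. Its first part needs no randomness in the rows.

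\begin{theorem}\label{thm:upper}
Assume A1--A2 and $N\ge2$.

(a) Fix any $N$ rows with cluster sizes at most $W\in[1,N]$, and any nonempty set $S$ of these rows. For every $\lambda$,
\[
\frac1{|S|}\sum_{l\in S}\ex_\lambda\KL\big(p_\lambda(\cdot\mid Y_{-l})\,\|\,p_\Pi(\cdot\mid Y_{-l})\big)\le \frac{C\,K\log^{s+1}N}{\sqrt{|S|}} .
\]

(b) If A3 holds with $\log N\le W\le N$ and $m\ge1$, then
\[
\sup_\lambda\Reg(\lambda,\hat p_\Pi)\le C\,\delta_N\log^{s+1}N .
\]
\end{theorem}

Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Assume A1--A3. Let $r\ge3$, or let $r=2$ and $s\ge2$. For all sufficiently large $N$ and all $m,W\in[\log^{90s}N,\,N]$,
\[
\delta_N\log^{-90s}N\ \le\ \R(N,m,W)\ \le\ C\,\delta_N\log^{s+1}N .
\]
If also $m\le\min\{N,K^2\}\log^{-90s}N$, then $\R(N,m,W)\ge c$. These statements remain true when KL is replaced by squared total variation in the definition of regret. The lower bounds hold even when $\beta$ and $\sigma$ are known.
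\end{theorem}

The same rate therefore holds for every loss that lies between constant multiples of these two, such as squared Hellinger distance. Substitution in \eqref{eq:rate} gives the exponents.

\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{thm:lower}, let $m=\lceil N^{1-q}\rceil$ and $W=N^w$, with $q\in[0,1)$ and $w\in(0,1]$. Put
\[
e(q,w)=\frac{1-q}{2}-\min\Big\{\frac{sw}{2},\,\frac{s}{s+2}\Big\}.
\]
Then $\R(N,m,W)=N^{-\max\{e(q,w),0\}+o(1)}$. If $q>0$ and $e(q,w)<0$, then $\R(N,m,W)$ is bounded away from zero.
\end{corollary}

\subsection{Proof Overview}
The number $K$ measures how much the data can depend on the laws $g_c$. A cluster of size $W$ resolves an effect to within $W^{-1/2}$, so about $W^{s/2}$ cells of $[-1,1]^s$ matter. Probing each cell with one such cluster takes $W^{1+s/2}$ rows. This explains the cap $N^{s/(s+2)}$. We show that $\log(p_\lambda/p_\Pi)$ is at most of order $K$, up to logarithms, and then apply Theorem~\ref{thm:loo}.

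For the lower bound, we use crossed rows to form parity checks on about $m$ binary effects. As checks are added, the posterior passes from diffuse to concentrated within a window of about $\sqrt m$ checks. We then hide the values of about $K$ checks in the fine structure of one law $g_c$. Large clusters allow the oracle to read these values, while a statistician who does not know $g_c$ learns little from them. The oracle is thus ahead by a fraction $K/\sqrt m$ of the window.

The threshold calculation uses sparse parity checks \citep{Gallager62} and information-spectrum bounds \citep{Han03}. A related shift of a coding threshold, caused by not knowing the source, appears in universal compression \citep{KS17}.

\section{Illustrative Regimes}\label{sec:cases}
Logarithmic factors are omitted here. Cases A--D are in the setting of Theorem~\ref{thm:lower}.

\textbf{Case A.} With clusters of polylogarithmic size, the rate is $m^{-1/2}$ for every $s$.

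\textbf{Case B.} With scalar effects, unrestricted imbalance and no shift, the rate is $N^{-1/6}$.

\textbf{Case C.} With scalar effects, unrestricted imbalance and shift, the rate is $\min\{1,N^{1/3}m^{-1/2}\}$. The threshold for vanishing regret is $m=N^{2/3}$. For fixed $m$ the worst-case regret grows with $N$, because the oracle can use the other rows better than the statistician can.

\textbf{Case D.} With $s\ge2$, as for correlated intercepts and slopes, unrestricted imbalance allows no polynomial rate, even without shift. When $s=2$ and $m=N$, a polynomial rate is available exactly when $w<1/2$.

\textbf{Case E.} Let all past rows be i.i.d.\ from a law $P$ with $dQ/dP\le1/\eta$. Then $P=\eta Q+(1-\eta)P'$ for some law $P'$, so $m\sim\mathrm{Bin}(N,\eta)$ rows are exchangeable with the future row. We have $\ex(m+1)^{-1/2}\le(N\eta)^{-1/2}$. Theorem~\ref{thm:upper}(a) thus bounds the regret by $N^{s/(s+2)}(N\eta)^{-1/2}$, without estimation of the density ratio.

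\section{Discussion}\label{sec:disc}
The lower bound is a worst-case statement. Its designs and laws are built for the purpose, and we have not tried to reduce the large powers of $\log N$. For given fixed rows and $Q$, the bad sample sizes are exceptional. By the chain rule and \eqref{eq:ell} below, the regrets of $\hat p_\Pi$ with $0,1,\dots,m$ target rows sum to at most $CK\log^{s+1}N$. Their average is therefore at most $K/m$, up to logarithms. Theorem~\ref{thm:lower} shows that this average cannot be guaranteed at a prescribed $m$.

We do not determine the sharp rate for one factor or for two scalar factors; there we prove only the upper bound. Our assumptions also do not contain those of \citet{SMY26}, who allow unbounded effects and state risks conditionally on them. Finally, we make no claim that $\hat p_\Pi$, or the oracle, can be computed efficiently.

\section{Appendix}
Integrals over responses are with respect to the base measure of the family.

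\begin{lemma}\label{lem:family}
Under A1 the following hold for $|\theta|,|\theta'|\le B+1$.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:doeblin} holds, and $\KL(f(\cdot\mid\theta,\sigma)\|f(\cdot\mid\theta',\sigma'))\le C$.
\item[(ii)] If $|\sigma-\sigma'|\le c$, then $\log\int f(y\mid\theta,\sigma)^2/f(y\mid\theta',\sigma')\le C\{(\theta-\theta')^2+(\sigma-\sigma')^2\}$.
\item[(iii)] The density extends analytically to $\theta+\mathrm i\tau$ for $|\tau|\le c$, and $\int|f(y\mid\theta+\mathrm i\tau,\sigma)|\le e^{C\tau^2}$.
\item[(iv)] From $j$ independent responses, $\theta$ can be estimated to within $t\le1$, except with probability at most $2e^{-cjt^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the exponential family, $f(y\mid\theta)\ge ce^{-(B+1)|y|}$, and $\psi''$ is bounded above and away from zero on compact sets. This gives (i), and (iv) follows from Chernoff's bound for the sample mean. The left side of (ii) is $\psi(2\theta-\theta')-2\psi(\theta)+\psi(\theta')$. The entire function $e^\psi$ is positive on $\mathbb R$, so $\psi$ is analytic near any compact interval. The integral in (iii) is $\exp\{\psi(\theta)-\mathrm{Re}\,\psi(\theta+\mathrm i\tau)\}$, and its exponent is smooth, even in $\tau$ and zero at $\tau=0$.

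In the Gaussian case, (i) and (iv) are immediate. The integrals in (ii) and (iii) are
\[
\frac{\sigma'^2}{\sigma\sqrt{2\sigma'^2-\sigma^2}}\exp\frac{(\theta-\theta')^2}{2\sigma'^2-\sigma^2}\qquad\text{and}\qquad e^{\tau^2/(2\sigma^2)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loo}}
We may assume $\ex_p\ell^2<\infty$. Put $p^{(l)}(y)=p(y_{-l})f_*(y_l)$, and define $\bar p^{(l)}$ in the same way. By the chain rule, the $l$th summand in the theorem is
\[
A_l=\KL(p\|\bar p)-\KL(p^{(l)}\|\bar p^{(l)}).
\]
The inequality $\log t\le t-1$ gives $\KL(p^{(l)}\|\bar p^{(l)})\ge\int p^{(l)}\ell+1-\int\bar p^{(l)}e^\ell$. Hence
\begin{equation}\label{eq:one}
A_l\le\int(p-p^{(l)})\,\ell+\int p\,\big(\bar p^{(l)}/\bar p-1\big).
\end{equation}
The integrals are finite, because $p^{(l)}\le p/\epsilon$ and $\bar p^{(l)}\le\bar p/\epsilon$.

Under either mixture, we may generate the responses with independent Bernoulli$(\epsilon)$ variables $X_l$, independent of the mixing variables. If $X_l=1$, draw $Y_l$ from $f_*$. Otherwise draw it from $(f-\epsilon f_*)/(1-\epsilon)$. Then
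\[
\ex_p[X_l\mid Y]=\epsilon p^{(l)}/p,\qquad \ex_{\bar p}[X_l\mid Y]=\epsilon\bar p^{(l)}/\bar p .
\]
Let $\Xi=\sum_{l\in S}(X_l-\epsilon)$ and $\bar\Xi(Y)=\ex_{\bar p}[\Xi\mid Y]$. Summing \eqref{eq:one} gives
\[
\epsilon\sum_{l\in S}A_l\le-\ex_p[\Xi\,\ell]+\ex_p\bar\Xi(Y).
\]
By Cauchy--Schwarz, the first term is at most $\frac12(|S|\,\ex_p\ell^2)^{1/2}$. Jensen's inequality and Hoeffding's lemma give $\ex_{\bar p}e^{t\bar\Xi}\le e^{t^2|S|/8}$. The Donsker--Varadhan inequality then yields $t\,\ex_p\bar\Xi\le\ex_p\ell+t^2|S|/8$ for every $t>0$. Optimizing over $t$ bounds the second term by $(|S|\,\ex_p\ell/2)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We first prove two lemmas for a fixed set of $N$ rows. Combining prior mass with moment matching follows \citet{GV01}. Replacing coefficients one at a time is also used by \citet{FSWW26} in Gaussian regression.

\begin{lemma}\label{lem:mass}
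Suppose that each $g_c$ can be coupled with a law on $[-1,1]^s$ having at most $k$ atoms, so that the two draws differ by at most $h$ in each coordinate. Then
\[
\log\int p_\lambda^2/p_\Pi\le C\{k\log(kN)+Nh^2\}.
\]
\end{lemma}
\begin{proof}
For one factor, write the discrete law as $\sum_{j\le k}w_j\delta_{t_j}$. By \citet{Seth94}, the Dirichlet process is $\sum_jV_j\prod_{i<j}(1-V_i)\,\delta_{T_j}$. Here the $V_j$ are uniform on $[0,1]$, the $T_j$ are uniform on the cube, and all are independent.

Let $v_1,\dots,v_k$ be the stick proportions of the probability vector with entries $(1-\frac1{2N})w_j+\frac1{2Nk}$. If $|V_j-v_j|\le1/(2Nk^2)$ for $j\le k$, then each of the first $k$ random weights is within $1/(2Nk)$ of the corresponding entry. It is therefore at least $(1-\frac1{2N})w_j$.

Let $\mathcal N$ be the event that this holds for every factor, and that the first $k$ atoms and the draws of $\beta,\sigma$ are within $c/\sqrt N$ of their targets. Then $\Pi(\mathcal N)\ge e^{-Ck\log(kN)}$. On $\mathcal N$, each random law dominates $(1-\frac1{2N})\sum_{j\le k}w_j\delta_{T_j}$. At most $rN$ effects occur in the rows, so
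\[
p_\Pi\ge2^{-r}\,\Pi(\mathcal N)\,\bar p ,
\]
where $\bar p$ is the mixture, given $\mathcal N$, of the models with laws $\sum_{j\le k}w_j\delta_{T_j}$.

We can couple $p_\lambda$ and $\bar p$ so that all linear predictors differ by at most $C(h+N^{-1/2})$ and the scales by at most $c/\sqrt N$. Joint convexity of $(a,b)\mapsto a^2/b$ and Lemma~\ref{lem:family}(ii) give $\int p_\lambda^2/\bar p\le e^{C(Nh^2+1)}$.
\end{proof}

\begin{lemma}\label{lem:swap}
There is $c_1>0$ with the following property. Let an effect have cluster size at most $W$, where $W\ge1$. Let $g=\sum_\iota g^\iota$ and $\tilde g=\sum_\iota\tilde g^\iota$ be laws on $[-1,1]^s$, written as sums of nonnegative measures. Suppose that each pair $g^\iota,\tilde g^\iota$ is supported in one cube of side $c_1/\sqrt W$ and has equal moments of all total degrees $0,\dots,L$. Then, for any fixed values of the other effects, replacing the law $g$ of this effect by $\tilde g$ changes the law of the responses by at most $C2^{-L}$ in total variation.
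\end{lemma}
\begin{proof}
Let $\Phi(y;t)$ be the density of the responses when the effect equals $t$. Take $t,t_0\in[-1,1]^s$ in one cube. For small $c_1$, Lemma~\ref{lem:family}(iii) shows that $z\mapsto\Phi(y;t_0+z(t-t_0))$ is analytic on $|z|\le2$. At most $W$ of its factors depend on $z$, so its $L^1$ norm in $y$ is at most $\exp(CW\cdot c_1^2/W)\le C$.

By Cauchy's formula, the $j$th Taylor coefficient at $z=0$ has $L^1$ norm at most $C2^{-j}$. For each $y$, this coefficient is a polynomial in $t$ of degree at most $j$. The terms with $j\le L$ integrate to zero against $g^\iota-\tilde g^\iota$. The remaining terms contribute at most $C2^{-L}$ times the mass of $g^\iota$. Now sum over $\iota$.
\end{proof}

\noindent\textbf{Proof of part (a).} Put $\ell=\log(p_\lambda/p_\Pi)$. By Theorem~\ref{thm:loo}, it suffices to show that
\begin{equation}\label{eq:ell}
(\ex_\lambda\ell^2)^{1/2}\le CK\log^{s+1}N .
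\end{equation}
The lower tail satisfies $\pr_\lambda(\ell<-t)\le e^{-t}$. For the upper tail, first round the effects to a grid of spacing $N^{-1/(s+2)}$. Lemma~\ref{lem:mass} and Markov's inequality give
\begin{equation}\label{eq:tail1}
\pr_\lambda(\ell>t)\le e^{A_0-t},\qquad A_0=CN^{s/(s+2)}\log N .
\end{equation}
This proves \eqref{eq:ell} when $K=N^{s/(s+2)}$.

Next partition $[-1,1]^s$ into $O(W^{s/2})$ cubes of side at most $c_1/\sqrt W$, and let $L=\lceil3\log_2N\rceil$. By Carath\'eodory's theorem, the restriction of $g_c$ to each cube has the same moments up to degree $L$ as a measure with at most $(L+1)^s$ atoms in the closed cube. Let $\tilde p$ be the density of the responses under these discrete laws. Applying Lemma~\ref{lem:swap} to one effect at a time gives $\TV(p_\lambda,\tilde p)\le CN^{-2}$. Lemma~\ref{lem:mass} with $h=0$ gives $\int\tilde p^2/p_\Pi\le e^{A_1}$, where $A_1=CW^{s/2}\log^{s+1}N$. Separating the event $\{p_\lambda>2\tilde p\}$, we obtain
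\begin{equation}\label{eq:tail2}
\pr_\lambda(\ell>t)\le2\TV(p_\lambda,\tilde p)+2\int_{\{\tilde p/p_\Pi>e^t/2\}}\tilde p\ \le\ CN^{-2}+4e^{A_1-t}.
\end{equation}
Integrate $2t\,\pr_\lambda(\ell>t)$, using the minimum of $1$ and \eqref{eq:tail2} for $t\le2A_0$, and \eqref{eq:tail1} for $t>2A_0$. Since $A_0\le CN$, the result is at most $CA_1^2$. This proves \eqref{eq:ell}.

\medskip
\noindent\textbf{Proof of part (b).} Apply (a) to all $N+1$ rows, with $S$ the set of $m+1$ draws from $Q$. These draws are exchangeable, so the expectation of the left side of (a) is $\Reg(\lambda,\hat p_\Pi)$.

It remains to control the realized cluster sizes. Let $X_{ci}$ count the rows of $S$ that involve $\gamma_{c,i}$. Its mean $\mu_{ci}$ is at most $2W$, and $\sum\mu_{ci}\le2rN$. Thus
\[
\ex e^{\max X_{ci}}\le1+\sum(e^{2\mu_{ci}}-1)\le1+4rNe^{4W}.
\]
Since $W\ge\log N$, it follows that $\ex(W+\max X_{ci})^{s/2}\le CW^{s/2}$. Hence the regret is at most $CKm^{-1/2}\log^{s+1}N$. It is also at most $C$, by convexity of KL and Lemma~\ref{lem:family}(i). \qed

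\subsection{Proof of Theorem~\ref{thm:lower}}
The upper bound is Theorem~\ref{thm:upper}(b). By Pinsker's inequality, it remains to prove the lower bounds for squared total variation. Fix $\sigma$, set $\beta=0$, and write $f_\theta$ for the response density. Put $\Lambda=\log N$, let $D$ be the least odd integer with $D\ge\Lambda^2$, and set
\[
n=\min\{m,\lfloor N/\Lambda^{40}\rfloor\},\qquad R=2D^4,\qquad\Delta=\lceil D^2\sqrt n\rceil .
\]
For large $N$ we have $n\ge\Lambda^{90}$, so $\Delta=o(n)$. All limits below are uniform in $m$ and $W$.

\medskip
\noindent\textbf{Step 1: An ideal experiment.}
Let $b$ be uniform on $\{0,1\}^n$. The \emph{direct data} come from $m$ trials, independent given $b$. With probability $n/m$, a trial yields a uniform index $I$ and a response from $f_{b_I}$. Otherwise it yields nothing.

A \emph{chain} has $D'\le3D$ links. Exactly $D$ of them carry a bit of $b$, and the indices of these bits are independent and uniform. Link $l$ has an independent \emph{mask} $h_l$, uniform on $\{0,\dots,R_l-1\}$. Here $R_l\in\{R,R^2\}$ and $R_{D'}=R$. The pattern of links is the same for all chains and is specified in Step 3. Let $Z_l\le D$ be the sum of the bits on links $1,\dots,l$. The \emph{outputs} and the \emph{key} of the chain are
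\[
O_l=h_l+Z_l\quad(l\le D'),\qquad\kappa=h_{D'}+2h',
\]
where $h'$ is independent and uniform on $\{0,\dots,R^2-1\}$.

Take $3n$ chains, independent given $b$. The experiment $\cE_j$ consists of the direct data, the indices and outputs of all chains, and the keys of the first $j$ chains. Define the nonincreasing function
\[
\rho(j)=n^{-1}\sum_{i=1}^n\ex\,\Var(b_i\mid\cE_j).
\]

\noindent\textbf{Step 2: A threshold of width $O(\Delta)$.}

\begin{lemma}\label{lem:threshold}
For large $N$ there is an integer $j_0\in[n/5,2n]$ such that
\[
\rho(j_0-1-\Delta)-\rho(j_0+\Delta)\ge1/3000 .
\]
\end{lemma}
\begin{proof}
\emph{Reduction to parities.} Call a chain \emph{clean} in $\cE_j$ if $D\le O_l<R_l$ for all $l$ and, when its key is observed, $R\le\kappa<2R^2$. Given $b$ and the indices, each clean output vector has probability $\prod_lR_l^{-1}$. Given such outputs as well, each key in the stated range has probability
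\[
R^{-2}\,\mathbf 1\{\kappa\equiv O_{D'}-Z_{D'}\ (\mathrm{mod}\ 2)\}.
\]
That range contains equally many even and odd integers. So cleanness is independent of $b$ and the indices. It fails with probability at most $4D^2/R=2/D^2$. A clean chain reveals nothing about $b$ without its key, and reveals exactly $Z_{D'}$ modulo $2$ with its key.

Let $\cS_j$ consist of the direct data, the list of unclean chains, and everything observed about those chains. Let $T_j$ be the number of clean chains among the first $j$. Their indices define a $T_j\times n$ matrix $H$ over $\mathbb F_2$. Given $(b,\cS_j)$, its rows are independent, and each is a sum of $D$ independent uniform unit vectors. The posterior of $b$ given $\cE_j$ equals its posterior given $(\cS_j,H,Hb)$. Put
\[
\imath_j=-\log_2\pr(b\mid\cS_j),\qquad F_j=\imath_j-T_j .
\]

\emph{Variance of $F_j$.} We can generate $\cS_j$ from the bits and from one independent seed for each trial and each chain. A seed determines an observed \emph{support}: the index of a successful trial, the indices of an unclean chain, or the empty set. The corresponding observation is a function of the seed and of the bits in its support. This representation is possible because cleanness is independent of $b$.

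Condition on all supports. Delete some observations, and let $A$ be the union of their supports. Let $\cS'$ be the remaining data and $\imath'=-\log_2\pr(b\mid\cS')$. Given $b_A$ and $\cS'$, the deleted observations are independent of the other bits. Hence
\[
\imath_j-\imath'=\log_2\pr(b_A\mid\cS')-\log_2\pr(b_A\mid\cS_j).
\]
Since $b_A$ takes $2^{|A|}$ values, each logarithm exceeds $|A|+t$ in absolute value with probability at most $2^{-t}$. So the conditional second moment of $\imath_j-\imath'$ is at most $C|A|^2$. This includes the case $A=\emptyset$, where the difference is zero.

The Efron--Stein inequality states that $\Var\,U\le\sum_i\ex(U-U_i)^2$, whenever $U$ is a function of independent variables and $U_i$ does not depend on the $i$th one \citep[Theorem 3.1]{BLM13}. For a seed, delete its observation. These terms sum to $O(nD^2)$. For the bit $b_i$, delete all observations whose supports contain $i$; then $\imath'$ does not depend on $b_i$. The number deleted is a sum of independent Bernoulli variables with total mean at most $1+6/D$. Thus $\ex|A|^2=O(D^2)$ for each bit. Since $\Var\,T_j\le3n$, we conclude that
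\begin{equation}\label{eq:var}
\Var\,F_j\le CnD^2=o(\Delta^2).
\end{equation}

\emph{Mean of $F_j$.} The data $\cS_j$ are a function of $\cS_{j+1}$, so the conditional entropy $\ex\imath_j$ is nonincreasing. Also $\ex T_{j+1}-\ex T_j\ge1/2$. Hence $\ex F_j$ falls by at least $1/2$ at each step, starting from $\ex F_0\le n$. Bits that lie in no support remain independent and uniform given $\cS_j$. Therefore
\[
\ex F_j\ge n(1-1/m)^m-6n/D-j\ge n/5-j .
\]
The first $j_0$ with $\ex F_{j_0}\le0$ thus lies in $[n/5,2n]$. Put $j_-=j_0-1-\Delta$ and $j_+=j_0+\Delta$. By \eqref{eq:var} and Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:sides}
F_{j_-}\ge\Delta/4,\qquad F_{j_+}\le-\Delta/4,\qquad T_{j_\pm}\ge n/10 .
\end{equation}

\emph{The parity checks.} Suppose that $H$ has $T\in[n/10,3n]$ rows. For a vector $e\in\mathbb F_2^n$ of weight $v$,
\[
\pr(He=0)=2^{-T}\{1+(1-2v/n)^D\}^T .
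\]
If $v\ge n/1000$, this is at most $2^{1-T}$, since $D$ is odd and $D\ge\Lambda^2$. If $v<n/1000$, it is at most $\exp(-\min\{vD,n\}/25)$, because $(1+e^{-2t})/2\le e^{-0.4\min\{t,1\}}$ for $t\ge0$. There are at most $e^{n/100}$ vectors of weight below $n/1000$. So the probability that $\ker H$ contains a nonzero vector of such weight is at most
\begin{equation}\label{eq:dist}
\sum_{v\ge1}(ne^{-D/25})^v+e^{n/100-n/25}=o(1).
\end{equation}

\emph{The two sides.} At $j=j_+$, list all vectors whose probability given $\cS_j$ is at least $2^{-T_j+\Delta/4}$. The list has at most $2^{T_j-\Delta/4}$ members. By \eqref{eq:sides}, it contains $b$ with probability $1-o(1)$. By the preceding bounds, another member has the same parities as $b$ with probability at most $2^{1-\Delta/4}+o(1)$. Thus $b$ can be recovered with probability $1-o(1)$, and $\rho(j_+)=o(1)$.

At $j=j_-$, a decoder has at most $2^{T_j}$ possible outputs given $(\cS_j,H)$. The probability that it is correct while $F_j\ge\Delta/4$ is therefore at most $2^{-\Delta/4}$. This also holds for randomized decoders. By \eqref{eq:sides}, a draw $b'$ from the posterior differs from $b$ with probability $1-o(1)$. Since $H(b-b')=0$, bound \eqref{eq:dist} shows that the two vectors differ in at least $n/1000$ places with probability $1-o(1)$. Their expected Hamming distance is $2n\rho(j_-)$. Hence $\rho(j_-)\ge1/2000-o(1)$.
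\end{proof}

Put $k=\min\{2\Delta+1,\lfloor K/\Lambda^{40s}\rfloor\}$, which is at least $1$. Cover $[j_-,j_+]$ by at most $6\Delta/k$ consecutive intervals of length $k$. By Lemma~\ref{lem:threshold}, there is an integer $j$ with $0\le j\le3n-2k$ and
\begin{equation}\label{eq:drop}
\rho(j+k)-\rho(j+2k)\ge ck/\Delta .
\end{equation}
Fix this $j$ from now on.

\medskip
\noindent\textbf{Step 3: Realizing the experiment in model \eqref{eq:model}.}
Set
\[
\alpha=\frac1{2R^2},\qquad R'=3R^2,\qquad M=(D+1)R',\qquad G=\lceil\Lambda^2k^{1/s}\rceil .
\]
Add $D+1$ independent uniform variables on $\{0,\dots,R'-1\}$. Let $\pi_v$ be the law of the sum, given that it equals $v$ modulo $R'$. These laws are supported in $\{0,\dots,M-1\}$. They have the same moments up to degree $D$, because any $D$ of the summands are jointly independent of the residue.

\emph{The unknown law.} Let $\omega=(\omega_a)$ be an array of residues modulo $R'$, indexed by \emph{addresses} $a\in\{0,\dots,G-1\}^s$. Draw $h$, $h'$ and $a$ independently and uniformly, from $\{0,\dots,R-1\}$, $\{0,\dots,R^2-1\}$ and the set of addresses. Then draw $\xi\sim\pi_{h+2h'+\omega_a}$. A \emph{carrier} is an effect distributed as
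\[
\alpha(he_1+\zeta),\qquad \zeta=\frac{a+\xi e_1/M}{4G}\in[0,1/4)^s,
\]
where $e_1,\dots,e_s$ are the unit vectors. The integer $h$ serves as a mask. The \emph{label} $\zeta$ determines $a$ and $\xi$. Together with $\omega$, it therefore determines the number $h+2h'<R'$.

A \emph{connector} is a coordinate of an effect that is distributed as $2\alpha$ times a uniform variable on $\{0,\dots,R^2-1\}$. It supplies a mask of range $R^2$. Each chain uses its own carriers and connectors, as follows.

\begin{itemize}
\item Let $r\ge3$. Effects of factor 1 are fair bits times $e_1$, and $n$ of them form $b$. Effects of factor 2 are connectors times $e_1$. Effects of factor 3 are carriers. Other factors have zero covariates. A chain has $D'=D$ links, all carrying bits. Odd links take their masks from carriers, and even links from connectors.
\item Let $r=2$ and $s\ge2$. An effect of factor 1 has a fair bit in coordinate 1, an independent connector in coordinate 2, and zeros elsewhere. Each level is used in only one of these roles. An effect of factor 2 is a carrier plus $\alpha\tilde he_2$, with $\tilde h$ independent and uniform on $\{0,\dots,R-1\}$. A chain has $D'=3D-1$ links. Its masks are $\tilde h$ and $h$ of one carrier, then a connector, then $\tilde h$ and $h$ of the next carrier, and so on. The links with mask $h$ carry the bits.
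\end{itemize}

\emph{The rows.} Put $O_0=h_0=0$. The difference $O_l-O_{l-1}$ equals $h_l-h_{l-1}$ plus the bit on link $l$, if there is one. In both constructions it involves at most one level of each factor. So there is a row, with covariate entries in $\{0,\alpha,\pm\frac12,\pm1\}$, whose linear predictor is
\[
\alpha\,(O_l-O_{l-1}+\text{a label term of absolute value below }1/4).
\]
List this row $W_0=\lceil\Lambda^2/\alpha^2\rceil$ times, for every link of every chain. For each of the first $j$ chains, also list $W_0$ copies of a row with predictor $\alpha(\kappa+\zeta_1)$. This row combines the last carrier of the chain with a new connector, which supplies $h'$.

For chains $j+1,\dots,j+2k$, call the last carrier \emph{special}, and let the key be its internal value $h+2h'$. List each link row that involves a special carrier $W_1=(GM)^2W_0$ times instead. These rows involve no other carrier. For each coordinate of a special carrier that holds no mask, list $W_1$ copies of a row measuring that coordinate alone.

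We have $W_0=O(\Lambda^{34})$ and $W_1=O(k^{2/s}\Lambda^{74})$. By the choices of $n$ and $k$, the list has length
\[
O(nDW_0+kW_1)=o(N).
\]

Under $Q$, with probability $n/m$, draw a \emph{direct} row with predictor $b_I$, where $I$ is uniform. If $m\le N/2$, place the listed rows among the fixed rows. If $m>N/2$, instead give each entry of the list $Q$-probability $4/m$. Fill the remaining fixed rows and the remaining mass of $Q$ with rows whose covariates vanish. In the second case, Chernoff's bound shows that every listed row occurs between $1$ and $24$ times its listed multiplicity, except with probability $o(N^{-2})$. Only this property of the multiplicities is used below.

The number of links carrying a given bit is $\mathrm{Bin}(3nD,1/n)$. Except with probability $o(N^{-2})$, all these numbers are at most $18D$. Call such a choice of indices \emph{admissible}. For admissible indices, every expected cluster size is
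\[
O(DW_1)=O(k^{2/s}\Lambda^{76})=O(W/\Lambda^4),
\]
so A3 holds for large $N$. Assumption A2 holds by construction.

\medskip
\noindent\textbf{Step 4: Comparing the oracle with the statistician.}
Give $\omega$ the uniform prior, and keep the indices random for now. Let $\rho_{\rm or}$ be the average posterior variance of a bit given the data and $\omega$. Let $\rho_{\rm st}$ be the same quantity given only the data. The data include the indices.

By Lemma~\ref{lem:family}(iv), except with probability $o(N^{-2})$, the predictors of all listed rows can be estimated to within $\alpha/8$. Those of the rows listed $W_1$ times can be estimated to within $\alpha/(16GM)$. Rounding recovers all outputs and the first $j$ keys. It also recovers the special labels, which lie on a lattice of spacing $1/(4GM)$. With $\omega$, these labels give $2k$ further keys. Hence
\begin{equation}\label{eq:or}
\rho_{\rm or}\le\rho(j+2k)+o(N^{-2}).
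\end{equation}

To bound $\rho_{\rm st}$, modify every non-special carrier by drawing $\xi$ from $\pi_0$. Such a carrier has cluster size at most $72W_0$. Given its masks and address, it varies over a segment of length at most $\alpha/(4G)=o(W_0^{-1/2})$. On that segment, the modification preserves the moments up to degree $D$. By Lemma~\ref{lem:swap}, the joint law of $b$ and the data changes by at most $CN2^{-D}+o(N^{-2})=o(N^{-2})$ in total variation. The loss is bounded, so $\rho_{\rm st}$ changes by $o(N^{-2})$.

In the modified model, the non-special labels are independent of the bits, the masks, the keys and $\omega$. Let $\mathcal J$ be the set of special carriers that share their address with another special carrier. For a special carrier outside $\mathcal J$, the uniform residue $\omega_a$ is used only once, so its label carries no information about the other variables. Given the addresses, the labels in $\mathcal J$ can be simulated from their keys. The data can therefore be simulated from $\cE_j$, the addresses and the keys in $\mathcal J$.

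The addresses are independent of the ideal experiment, and the chains are exchangeable. Thus
\[
\rho_{\rm st}\ge\ex\,\rho(j+|\mathcal J|)-o(N^{-2}).
\]
We have $\ex|\mathcal J|\le(2k)^2/G^s\le4k/\Lambda^2$. So $|\mathcal J|\le k$ with probability at least $1/2$, and always $|\mathcal J|\le2k$. Combining this with \eqref{eq:drop} and \eqref{eq:or} gives
\[
\rho_{\rm st}-\rho_{\rm or}\ge\tfrac12\{\rho(j+k)-\rho(j+2k)\}-o(N^{-2})\ge ck/\Delta .
\]
Conditionally on the indices, this difference lies in $[0,1/4]$. Hence some admissible choice of indices has conditional difference at least $ck/\Delta$. Fix that choice, which determines the design.

Finally, let $\hat p$ be any estimator. Put $A=\{f_1>f_0\}$ and $\tau=\TV(f_0,f_1)>0$. At a direct future row with index $I$, the oracle density is $(1-t_\omega)f_0+t_\omega f_1$, where $t_\omega=\ex[b_I\mid\mathrm{data},I,\omega]$. Its total variation distance from $\hat p$ is at least $\tau|t_\omega-\hat t|$, where $\hat t=\tau^{-1}\int_A(\hat p-f_0)$. By orthogonality,
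\[
\ex(t_\omega-\hat t)^2=\ex(b_I-\hat t)^2-\ex(b_I-t_\omega)^2\ge ck/\Delta .
\]
The future row is direct with probability $n/m$, and other rows contribute nonnegatively. So for some $\omega$ the regret in squared total variation is at least
\[
c\,\frac nm\cdot\frac k\Delta\ \ge\ c\,\frac nm\,\min\Big\{1,\frac{K}{\sqrt m\,\Lambda^{40s+4}}\Big\}.
\]
Since $n/m\ge1/(2\Lambda^{40})$, this exceeds $\delta_N\Lambda^{-90s}$ for large $N$. If $m\le\min\{N,K^2\}\Lambda^{-90s}$, then $n=m$ and the minimum equals $1$, so the regret is at least $c$. \qed

\begin{thebibliography}{99}\small
\bibitem[Boucheron et al.(2013)]{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Brown et al.(2018)]{BMW18} Brown, L. D., Mukherjee, G. and Weinstein, A. (2018). Empirical Bayes estimates for a two-way cross-classified model. \emph{Ann. Statist.} 46.
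\bibitem[Chen and Wu(2026)]{CW26} Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem[Cheng et al.(2025)]{CHS25} Cheng, X., Ho, S. C. and Schorfheide, F. (2025). Optimal estimation of two-way effects under limited mobility. arXiv:2506.21987.
\bibitem[Fan et al.(2023)]{FGSW23} Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.
\bibitem[Fan et al.(2026)]{FSWW26} Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.
\bibitem[Gallager(1962)]{Gallager62} Gallager, R. G. (1962). Low-density parity-check codes. \emph{IRE Trans. Inform. Theory} 8.
\bibitem[Gao and Owen(2020)]{GO20} Gao, K. and Owen, A. B. (2020). Estimation and inference for very large linear mixed effects models. \emph{Statist. Sinica} 30.
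\bibitem[Ghosal and van der Vaart(2001)]{GV01} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.
\bibitem[Han(2003)]{Han03} Han, T. S. (2003). \emph{Information-Spectrum Methods in Information Theory}. Springer.
\bibitem[Han et al.(2024)]{HJW24} Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{Proc. COLT}.
\bibitem[Ignatiadis and Kankanala(2026)]{IK26} Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.
\bibitem[Jiang and Zhang(2009)]{JZ09} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.
\bibitem[Kleinman and Ibrahim(1998)]{KI98} Kleinman, K. P. and Ibrahim, J. G. (1998). A semi-parametric Bayesian approach to generalized linear mixed models. \emph{Stat. Med.} 17.
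\bibitem[Kosut and Sankar(2017)]{KS17} Kosut, O. and Sankar, L. (2017). Asymptotics and non-asymptotics for universal fixed-to-variable source coding. \emph{IEEE Trans. Inform. Theory} 63.
\bibitem[Mukherjee et al.(2023)]{MSS23} Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
\bibitem[O'Donnell(2014)]{OD14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Polyanskiy and Wu(2021)]{PW21} Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\bibitem[Robbins(1956)]{Robbins56} Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1.
\bibitem[Sarkar et al.(2026)]{SMY26} Sarkar, A., Mukherjee, G. and Yano, K. (2026). Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984.
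\bibitem[Sethuraman(1994)]{Seth94} Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.
\bibitem[Verd\'u and Weissman(2008)]{VW08} Verd\'u, S. and Weissman, T. (2008). The information lost in erasures. \emph{IEEE Trans. Inform. Theory} 54.
\bibitem[Yang and Barron(1999)]{YB99} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\end{thebibliography}

\end{document}
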